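# How Much of Intra-Option Learning Survives Linear Function Approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Intra-option methods learn about an option without executing it. We ask how much of this freedom remains when the lookup table is replaced by arbitrary linear features and the learner may reweight its updates. We give three answers, for finite environments, one-step updates and stationary behavior. First, we characterize the weightings of states that make model learning stable for all features. If the option and the environment are deterministic and there is no discounting, every such weighting is within a factor of two of the visit counts of complete executions. Second, let $c$ bound the option's discounted probability of continuing, and let $\rho$ be its importance ratio. We give online weights of bounded variance under which model learning converges with probability one, for all features, provided that $c^4(E\rho^{4/3})^3<1$ in every state. When the inequality is reversed, no stabilizing stationary weights have relative variance bounded uniformly over environments, even if the environment and the features are known. Third, suppose that each state offers at most $M$ options, each terminating with probability at most $h$ per step. Intra-option Q-learning can be reweighted to converge for all features if $\gamma(1+h(\sqrt M-1))<1$. When this inequality is reversed, there are environments in which no fixed positive weighting works for all features.

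## 1 Introduction

An agent with many options can execute only one of them at a time. Sutton, Precup and Singh (1998) showed that it can nevertheless learn about all of them, by applying each transition to every option that might have produced it. With lookup tables and deterministic options, their intra-option Q-learning converges under any behavior that keeps trying every action in every state.

With linear function approximation, two extremes are well understood. Temporal-difference prediction is stable for all features when the experience is on-policy (Sutton, 1988; Tsitsiklis and Van Roy, 1997), and it can diverge when the experience is off-policy (Baird, 1995). Stability can be restored by reweighting the updates (Precup, Sutton and Dasgupta, 2001; Sutton, Mahmood and White, 2016), but the weights often have infinite variance. These results leave open how closely experience *must* resemble the execution of an option. They therefore do not say whether the variance is a defect of particular algorithms or a cost of learning from fragments.

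In this paper we describe all the weightings of experience that are stable for every choice of features. The description leads to a new weighting rule, which raises the importance ratios in its trace to the power $2/3$ and rescales them. The rule has bounded variance under a condition on the $4/3$ moment of the ratios, where earlier traces need a condition on the second moment. We prove that, in the worst case over environments, no stationary reweighting improves on this threshold. We then find the corresponding threshold for the stability of intra-option Q-learning. It shows that long options permit convergence at discount rates at which primitive actions cannot guarantee it.

Sections 2 and 3 fix notation, and Section 4 reviews earlier methods and two standard tools. The new results occupy Sections 5–8. Section 5 gives the characterization and Section 6 illustrates it. Section 7 treats the learning of models, and Section 8 the learning of values.

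## 2 Options and Their Models

The environment is a Markov decision process with finite state set $\mathcal S$, finite action set $\mathcal A$, transition probabilities $p^a_{sx}$, bounded rewards and discount rate $\gamma\in[0,1]$. The agent follows a stationary *behavior policy* $b$. We assume that the resulting chain is irreducible, and write $d$ for its stationary distribution.

A Markov option $o=\langle\mathcal I,\pi,\beta\rangle$ has an input set, a policy and a termination condition, with $\beta=1$ outside $\mathcal I$. We assume that $b(s,a)>0$ whenever $\pi(s,a)>0$. The *importance ratio* is $\rho(s,a)=\pi(s,a)/b(s,a)$, taken to be zero when $\pi(s,a)=0$ or $s\notin\mathcal I$. We write $\rho_t=\rho(s_t,a_t)$. Define

$$c(x)=\gamma(1-\beta(x)),\qquad P(s,x)=\sum_a\pi(s,a)\,p^a_{sx}\,c(x)\quad(s,x\in\mathcal I).$$

We assume that $P$ has spectral radius less than one. This holds if $\gamma<1$, or if the option terminates with probability one from every state.

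Each component $v$ of the option's multi-time model solves $v=\bar y+Pv$, where $\bar y(s)$ is the expectation under $\pi$ of a one-step signal $y_{t+1}$. For the reward prediction the signal is $r_{t+1}$. For the prediction of terminating in $x$ it is $\gamma\beta(s_{t+1})\delta_{s_{t+1}x}$.

## 3 Intra-Option Learning with Linear Features

We approximate $v(s)$ by $\theta^\top\phi(s)$. The matrix $\Phi$ with rows $\phi(s)^\top$ is always assumed to have independent columns. Whenever $s_t\in\mathcal I$, the update is

$$\theta_{t+1}=\theta_t+\alpha_tF_t\rho_t\big[y_{t+1}+c(s_{t+1})\theta_t^\top\phi(s_{t+1})-\theta_t^\top\phi(s_t)\big]\phi(s_t).\tag{1}$$

The factor $F_t\ge0$ is the *emphasis*. For a deterministic option, the original rule updates on exactly the consistent steps. This is the case $F_t=b(s_t,\pi(s_t))$.

A *stationary emphasis* is one that is jointly stationary with the experience, has finite positive mean, and is independent of $(a_t,r_{t+1},s_{t+1})$ given $s_t$. It may depend on the entire past, on the true environment and on the features. It induces the *weighting* $w(s)=d(s)E\{F_t\mid s_t=s\}$ on $\mathcal I$. With $W=\operatorname{diag}(w)$, the expected update at a fixed $\theta$ is

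$$g(\theta)=\Phi^\top W(\bar y+P\Phi\theta-\Phi\theta).$$

We say that the expected update is *stable* if $\dot\theta=g(\theta)$ has a globally asymptotically stable equilibrium. It *diverges* if this equation has exponentially growing solutions. A positive weighting is *safe* if the expected update is stable for every $\Phi$.

Write $\|f\|_w^2=\sum_sw(s)f(s)^2$ and

$$\mathcal E_w(f)=\sum_sw(s)f(s)\big(f(s)-Pf(s)\big).$$

If $\mathcal E_w$ is positive definite, then so is $\Phi^\top W(I-P)\Phi$, and the expected update is stable. With the single feature $f$, that matrix is the number $\mathcal E_w(f)$. This gives the familiar criterion: *$w$ is safe if and only if $\mathcal E_w$ is positive definite.* If $\mathcal E_w(f)<0$, the feature $f$ causes divergence. Since $\mathcal E_w(|f|)\le\mathcal E_w(f)$, only nonnegative $f$ need be tested.

## 4 Reweighting Methods

Emphatic TD uses the follow-on trace $F_{t+1}=1+c(s_{t+1})\rho_tF_t$. Its weighting is safe (Sutton, Mahmood and White, 2016) and its iterates converge (Yu, 2015). Hallak, Tamar, Munos and Mannor (2016), whose work is the closest to ours, let the decay rate of this trace be a free parameter. Their contraction bound shows that the square of the discount rate suffices.

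Other methods truncate the trace (Zhang and Whiteson, 2022), clip its ratios (Jiang et al., 2021), estimate a ratio of state distributions (Hallak and Mannor, 2017), or optimize the weighting for given features (Kolter, 2011). Overmars, Goseling and Boucherie (2025) give sufficient conditions for off-policy stability on reversible chains. Ghosh and Bellemare (2020) study the complementary problem of finding stable features for a given weighting.

Our convergence proofs use two standard arguments, which we include in the form needed. The first follows the projection arguments of Tsitsiklis and Van Roy (1997) and Hallak et al. (2016).

**Lemma 1 (Projection)** *Let $T$ be a map on functions over a finite set, with $Tv=v$. Let $w$ and $d$ be positive, and suppose that for all $f,f'$,*

$$\|Tf-Tf'\|_w^2\le\|f-f'\|_w^2-\|f-f'\|_d^2.\tag{2}$$

*Then $g(\theta)=\Phi^\top W(T\Phi\theta-\Phi\theta)$ has a unique zero $\theta^*$. For some $\lambda>0$,*

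$$(\theta-\theta^*)^\top g(\theta)\le-\lambda|\theta-\theta^*|^2\quad\text{for all }\theta,\tag{3}$$

*and $\|\Phi\theta^*-v\|_d\le\min_\theta\|\Phi\theta-v\|_w$.*

**Proof:** By (2), $T$ is a contraction in $\|\cdot\|_w$ with some modulus $\eta<1$. Let $\Pi$ be the $w$-orthogonal projection onto the range of $\Phi$. The zeros of $g$ correspond to the fixed points of the contraction $\Pi T$, so there is exactly one. By Cauchy–Schwarz,

$$(\theta-\theta^*)^\top\big(g(\theta)-g(\theta^*)\big)\le-(1-\eta)\|\Phi(\theta-\theta^*)\|_w^2,$$

which gives (3). The error $e=\Phi\theta^*-v$ is the orthogonal sum of $\Pi v-v$ and $\Pi(T\Phi\theta^*-Tv)$. Hence $\|e\|_w^2\le\|\Pi v-v\|_w^2+\|e\|_w^2-\|e\|_d^2$. ⋄

The second is a pathwise version of the ODE method (cf. Kushner and Clark, 1978). From now on, $\alpha_t=\alpha/(t+1)$ for an arbitrary $\alpha>0$.

**Lemma 2 (Averaging)** *Let $\theta_{t+1}=\theta_t+\alpha_t\sum_{j=1}^JY_{t,j}G_j(\theta_t)$, where the $G_j$ are Lipschitz. Suppose that the time averages of the scalars $Y_{t,j}$ converge to $\bar Y_j$, and that those of $|Y_{t,j}|$ have finite limits. If $g=\sum_j\bar Y_jG_j$ vanishes at $\theta^*$ and satisfies (3), then $\theta_t\to\theta^*$.*

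**Proof:** We may take $\theta^*=0$ and $\alpha=1$. Fix a small $\epsilon>0$ and cut time into blocks at $t_n=\lceil e^{\epsilon n}\rceil$. Below, $n$ is large and $C$ denotes constants independent of $\epsilon$.

By summation by parts, the sum of $\alpha_tY_{t,j}$ over block $n$ tends to $\epsilon\bar Y_j$, and the sum of $\alpha_t|Y_{t,j}|$ is at most $C\epsilon$. Gronwall's inequality then gives $|\theta_t-\theta_{t_n}|\le C\epsilon(1+|\theta_{t_n}|)$ within the block. Consequently

$$|\theta_{t_{n+1}}-\theta_{t_n}-\epsilon g(\theta_{t_n})|\le C\epsilon^2(1+|\theta_{t_n}|).$$

By (3), $|\theta+\epsilon g(\theta)|^2\le(1-2\lambda\epsilon+C\epsilon^2)|\theta|^2$. For small $\epsilon$ it follows that $|\theta_{t_{n+1}}|\le(1-\lambda\epsilon/2)|\theta_{t_n}|+C\epsilon^2$. Thus $\limsup|\theta_t|\le C\epsilon$, and $\epsilon$ was arbitrary. ⋄

## 5 Safe Weightings

A *tilt* is a stochastic matrix $q$ on $\mathcal I$ that is positive wherever $P$ is. Define

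$$K_q(s,x)=P(s,x)^2/q(s,x),$$

with $K_q=0$ where $P=0$. If the option were simulated using the transitions $q$, this matrix would propagate the second moments of the importance weights. By Cauchy–Schwarz,

$$(Pf(s))^2\le\sum_xK_q(s,x)f(x)^2.\tag{4}$$

A *tilted occupancy* is a positive row vector $\nu$ with $\nu K_q<\nu$ in every coordinate, for some tilt $q$. Equivalently, $\nu$ is a convergent sum $\sum_{k\ge0}uK_q^k$ for some positive start measure $u$.

Normalizing the nonzero rows of $P$ gives a tilt with $K_q\le P$. So the on-policy weightings $\sum_kuP^k$ with $u>0$ are tilted occupancies, and among them is the weighting of emphatic TD. The next theorem says that, up to a factor of two, the choice of tilt is the only additional freedom.

**Theorem 1 (Characterization of safe weightings)** *Let $P$ be a substochastic matrix with spectral radius less than one, and let $w$ be positive.*

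*(a) The weighting $w$ is safe if and only if there are a tilt $q$ and a function $z:\mathcal I\to(0,2)$ such that*

$$\sum_s\frac{w(s)}{z(s)}K_q(s,x)<(2-z(x))\,w(x)\quad\text{for all }x.\tag{5}$$

*(b) Every tilted occupancy is safe. Conversely, if $w$ is safe, then $w/2\le\nu\le2w$ for some tilted occupancy $\nu$.*

*(c) The constant 2 in (b) is the best possible.*

**Proof:** (a) Suppose (5) holds. From $2f\,Pf\le zf^2+(Pf)^2/z$ and (4),

$$2\mathcal E_w(f)\ge\sum_x\Big[(2-z(x))w(x)-\sum_s\frac{w(s)}{z(s)}K_q(s,x)\Big]f(x)^2,$$

which is positive for $f\ne0$.

Now suppose $w$ is safe. The symmetric matrix $B=2W-WP-P^\top W$ is positive definite, and its off-diagonal entries are nonpositive. Let $\psi=B^{-1}\mathbf 1$, the unique minimizer of $\psi^\top B\psi-2\cdot\mathbf 1^\top\psi$. Replacing $\psi$ by $|\psi|$ does not increase this expression, so $\psi\ge0$. Then $(B\psi)(x)=1$ forces $\psi(x)>0$. Dividing $(B\psi)(x)>0$ by $\psi(x)$ gives

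$$\sum_s\frac{w(s)\psi(s)P(s,x)}{\psi(x)}<\Big(2-\frac{P\psi(x)}{\psi(x)}\Big)w(x).\tag{6}$$

For each nonzero row $s$ of $P$, set

$$z(s)=\frac{P\psi(s)}{\psi(s)},\qquad q(s,x)=\frac{P(s,x)\psi(x)}{P\psi(s)}.$$

The left sides of (5) and (6) then agree, and (6) implies $z(s)<2$. A zero row $s$ contributes nothing to either left side. For such a row choose $q(s,\cdot)$ arbitrarily, and choose $z(s)>0$ small enough to preserve the strict inequality at $x=s$. This proves (5).

(b) A tilted occupancy satisfies (5) with $z=1$. Conversely, given (5), let $\nu=\min(w/z,\,2w)$. Then $w/2\le\nu\le2w$. Because $z(2-z)\le1$,

$$\nu K_q\le(w/z)K_q<(2-z)w\le\nu.$$

(c) Take two states, with $P(1,2)=1$ and all other entries zero. The form $w_1f_1(f_1-f_2)+w_2f_2^2$ is positive definite exactly when $w_1<4w_2$. Every tilted occupancy has $\nu_1<\nu_2$, so $w/C\le\nu\le Cw$ implies $w_1<C^2w_2$. Hence $C\ge2$. ⋄

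Theorem 1 has relatives in operator theory. An operator of numerical radius at most one is similar to a contraction, through a similarity of condition number at most two (Okubo and Ando, 1975). Here positivity makes the similarity diagonal, so that it is a reweighting of states, and the tilt plays the role of a Schur test. The following consequence is a case of Berger's (1965) power inequality.

**Corollary 1** *If $w\ge0$ and $\mathcal E_w(f)\ge0$ for all $f\ge0$, then $\|P^nf\|_w^2\le4\|f\|_w^2$ for all $f$ and $n$.*

**Proof:** If $w$ is safe, take $\nu$ from Theorem 1(b). By (4), $\|Pf\|_\nu\le\|f\|_\nu$, so

$$\|P^nf\|_w^2\le2\|P^nf\|_\nu^2\le2\|f\|_\nu^2\le4\|f\|_w^2.$$

In general, add to $w$ a multiple $\epsilon$ of the safe weighting $\sum_k\mathbf 1^\top P^k$, and let $\epsilon\to0$. ⋄

## 6 Illustrations of Safe and Unsafe Options

Consider an option whose policy, transitions and termination condition are all deterministic, and which always terminates. Its *flow forest* has vertex set $\mathcal I$, with an edge from $s$ to $x$ if the option moves from $s$ to $x$ and continues there. A *source* is a state with no incoming edge. The *width* $\ell$ of the option is the largest number of sources whose paths contain a common state.

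**Corollary 2 (Deterministic options)** *For such an option, with $\gamma=1$:*

*(a) Every safe weighting is within a factor of two of the visit counts of complete executions, started according to some positive measure.*

*(b) The infimum of $\max w/\min w$ over safe weightings lies between $\ell/4$ and $\ell$.*

*(c) The constant weighting is safe if and only if every tree of the flow forest, with directions ignored, is a Dynkin diagram of type $A_n$, $D_n$, $E_6$, $E_7$ or $E_8$.*

**Proof:** (a) The entries of $P$ are 0 or 1, so $K_q\ge P$ for every tilt. The vector $\nu$ of Theorem 1(b) therefore has $u=\nu-\nu P>0$, and $\nu=\sum_kuP^k$.

(b) This $\nu(x)$ is at least the sum of $\nu$ over the sources whose paths contain $x$. Hence $2\max w\ge\ell\min w/2$. For the upper bound, let $w(x)$ be the number of those sources, so that $1\le w\le\ell$ and $wP\le w$. Since $(Pf)^2=P(f^2)$,

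$$2\mathcal E_w(f)=\|f-Pf\|_w^2+\sum_x(w-wP)(x)f(x)^2,$$

which vanishes only for $f=0$.

(c) For $w=1$, the matrix of $2\mathcal E_w$ is $2I$ minus the adjacency matrix of the forest. The connected graphs for which this matrix is positive definite are exactly those listed (Humphreys, 1990, Chapter 2). ⋄

Part (a) is a converse to the on-policy stability theorem. The option need not be executed, but its fragments must be weighted nearly as if it had been. Part (b) shows that what forces unequal weights is the merging of paths. A corridor needs no reweighting, however long it is.

The diagrams in (c) are the paths, together with the trees made of three arms of lengths $(1,1,k)$, $(1,2,2)$, $(1,2,3)$ or $(1,2,4)$ joined at one vertex. Hallway options in open rooms merge far more than this.

For example, take the rooms gridworld of Sutton, Precup and Singh (1998), but with deterministic moves and no goal. Uniformly random actions give a symmetric chain, so the original rule has constant $w$. In a room of size at least $5\times5$, let $x$ be the cell next to the target hallway. At least five cells of the room lie at distance four from $x$. For any shortest-path hallway option, the indicator $f$ of $x$ thus has $\|P^4f\|_w^2\ge5\gamma^8\|f\|_w^2$. By Corollary 1, some single nonnegative feature causes divergence whenever $\gamma\ge0.98$.

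## 7 Intra-Option Model Learning

We return to general options. Theorem 1 invites us to choose the tilt that is cheapest to realize. An agent that does not know the environment can still tilt the action probabilities. If it tilts them to $q(s,a)$, its trace must use the ratio $\pi^2/(qb)$ in place of $\pi/b$. The second moment of this ratio under $b$ is $\sum_a\pi^4/(q^2b)$, which is smallest for $q\propto b\rho^{4/3}$. The follow-on trace corresponds to $q=\pi$.

More generally, fix a moment order $m\in[1,\infty]$ with conjugate exponent $m'$. Let $\sigma=2m/(m+1)$, with $\sigma=2$ for $m=\infty$. Define

$$Z(s)=\sum_ab(s,a)\rho(s,a)^\sigma,\qquad\tilde\rho(s,a)=Z(s)\,\rho(s,a)^{2-\sigma},$$

with $\tilde\rho=0$ where $\rho=0$. The *tempered emphasis* is

$$F_0=1,\qquad F_{t+1}=1+c(s_{t+1})^2\,\tilde\rho(s_t,a_t)\,F_t.\tag{7}$$

For $m=2$ the tempered ratio is $\tilde\rho=Z\rho^{2/3}$. Powers of importance ratios have been used before to trade bias for variance (Hachiya et al., 2009). Here the ratio $\rho_t$ in (1) is left intact, so a model that the features can represent is learned exactly.

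For a random variable, $\|\cdot\|_m$ denotes the $L^m$ norm. Functions on $\mathcal I$ are extended by zero.

**Theorem 2 (Convergence with tempered emphasis)** *Under the assumptions of Section 2, suppose that*

$$\kappa=\max_xc(x)\cdot\max_{s\in\mathcal I}Z(s)^{1/\sigma}<1.$$

*Then $F_t\ge1$ and $\|F_t\|_m\le1/(1-\kappa^2)$ for all $t$. For every $\Phi$, the iterates of (1) and (7) converge w.p.1 to a point $\theta^*$ satisfying*

$$\|\Phi\theta^*-v\|_{L^2(d)}\le\frac1{\sqrt{1-\kappa^2}}\min_\theta\|\Phi\theta-v\|_{L^{2m'}(d)}.$$

**Proof:** For finite $m$ we have $(2-\sigma)m=\sigma$, so $\sum_ab\,\tilde\rho^{\,m}=Z^{m+1}$. Given the past up to $s_t$, the $L^m$ norm of $\tilde\rho(s_t,a_t)$ is therefore $Z(s_t)^{2/\sigma}$. This also holds for $m=\infty$. Thus $L_t=c(s_{t+1})^2\tilde\rho(s_t,a_t)$ has conditional $L^m$ norm at most $\kappa^2$. It follows that $\|F_{t+1}\|_m\le1+\kappa^2\|F_t\|_m$, which gives the moment bound.

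Since $d>0$, it suffices to prove convergence when $s_0$ is drawn from $d$. Extend the experience to a two-sided stationary ergodic sequence, and put

$$\bar F_t=1+\sum_{k\ge1}L_{t-1}\cdots L_{t-k}.$$

This is a stationary emphasis obeying the recursion in (7), and $\|\bar F_t\|_m\le1/(1-\kappa^2)$. The differences $\bar F_t-F_t=L_{t-1}\cdots L_0(\bar F_0-1)$ are nonnegative with summable expectations, so they tend to zero w.p.1.

By stationarity, the weighting of $\bar F$ satisfies

$$w(x)=d(x)+\sum_{s\in\mathcal I}w(s)\sum_ab(s,a)\tilde\rho(s,a)\,p^a_{sx}\,c(x)^2.\tag{8}$$

Writing $\rho=\rho^{\sigma/2}\rho^{1-\sigma/2}$ and applying Cauchy–Schwarz,

$$(Pf(s))^2\le\sum_{a,x}b(s,a)\tilde\rho(s,a)\,p^a_{sx}\,c(x)^2f(x)^2.$$

Multiply by $w(s)$, sum, and use (8). The result is $\|Pf\|_w^2\le\|f\|_w^2-\|f\|_d^2$, which is (2) for $Tf=\bar y+Pf$.

The update (1) has the form required by Lemma 2. Its coefficients are $F_t\rho_t$ and $F_t\rho_ty_{t+1}$, multiplied by the indicators of the finitely many transitions. Their averages, and those of their absolute values, converge by the ergodic theorem and the fact that $\bar F_t-F_t\to0$. The limiting field is the $g$ of Lemma 1. Hence $\theta_t\to\theta^*$.

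The error bound follows from Lemma 1 and Hölder's inequality:

$$\|f\|_w^2=E\{\bar F_tf(s_t)^2\}\le\|\bar F_t\|_m\|f\|^2_{L^{2m'}(d)}.\qquad⋄$$

The rule (7) knows neither the environment nor the features. We now show that knowing both would not improve the threshold $\kappa=1$.

**Theorem 3 (Optimality of the threshold)** *Let $m\in(1,\infty]$ and $c\in(0,1)$. Let $\pi$ and $b>0$ be distributions on $\mathcal A$ with*

$$\kappa=c\Big(\sum_ab(a)\rho(a)^\sigma\Big)^{1/\sigma}>1.$$

*Suppose that in every state the behavior is $b$, and the option is available, follows $\pi$ and has $\gamma(1-\beta)=c$. For every $n\ge1$ there are a deterministic environment with $|\mathcal A|^n$ states and a single nonnegative feature such that the expected update diverges for every stationary emphasis with*

$$\|F_t\|_m\le\tfrac15\,\kappa^{2n}\,E\{F_t\}.$$

**Proof:** Let the state be the word formed by the last $n$ actions. The behavior chain is irreducible, and $d$ is the product measure $b^{\otimes n}$. Scale the emphasis to have mean one. By Jensen's inequality, $\omega(s)=E\{F_t\mid s_t=s\}$ belongs to the compact convex set

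$$\Omega=\Big\{\omega\ge0:\ \sum_sd(s)\omega(s)=1,\ \ \|\omega\|_{L^m(d)}\le\kappa^{2n}/5\Big\}.$$

If $\Omega$ is empty there is nothing to prove.

We first show that each $\omega\in\Omega$ is defeated by some feature. Suppose not, so that Corollary 1 applies to $w=d\omega$. Let $Z=\sum_ab(a)\rho(a)^\sigma$, and take

$$f(a_1\cdots a_n)=\prod_i\rho(a_i)^{\sigma-1}.$$

After $n$ steps of the option, the state has distribution $\pi^{\otimes n}$ regardless of where it started. So $P^nf$ is the constant $c^nZ^n$. Also $2(\sigma-1)m'=\sigma$, and hence $\|f^2\|_{L^{m'}(d)}=Z^{n/m'}$. Corollary 1 and Hölder's inequality give

$$c^{2n}Z^{2n}\le4\|f\|_w^2\le4\,\|\omega\|_{L^m(d)}\,Z^{n/m'}.$$

Since $2-1/m'=2/\sigma$, this says that $\|\omega\|_{L^m(d)}\ge\kappa^{2n}/4$, a contradiction.

It remains to find one feature that defeats all of $\Omega$. For a probability vector $u$ on the states, let

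$$J(\omega,u)=\mathcal E_{d\omega}(\sqrt u)=\sum_sd(s)\omega(s)\Big[u(s)-\sum_xP(s,x)\sqrt{u(s)u(x)}\Big].$$

This function is continuous and linear in $\omega$. It is convex in $u$, because the geometric mean is concave. By the first step and compactness, $\max_\omega\min_uJ<0$. The minimax theorem for continuous concave–convex functions on compact convex sets (Sion, 1958) gives $\min_u\max_\omega J<0$. For a minimizing $u$, the feature $\sqrt u$ has the required property. ⋄

To compare with earlier rules, let $\pi$, $b$ and $c$ be the same in every state. A stationary trace $F_{t+1}=1+L_tF_t$ with i.i.d. nonnegative multipliers has finite variance exactly when $E\{L_t^2\}<1$. This gives the conditions below. The last two columns show the resulting thresholds on $c$ in two cases. In case I the option is deterministic and the behavior is uniform over four actions. In case II there are two actions, one of which has probability $10^{-2}$ under $\pi$ and $10^{-6}$ under $b$.

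| Emphasis | Finite variance when | Case I | Case II |
|---|---|---|---|
| Follow-on trace | $c^2E\rho^2<1$ | 0.50 | 0.10 |
| Follow-on trace with decay $c^2$ | $c^4E\rho^2<1$ | 0.71 | 0.32 |
| Tempered, $m=2$ | $c^4(E\rho^{4/3})^3<1$ | 0.71 | 0.87 |

Since $E\rho=1$, Hölder's inequality gives $(E\rho^{4/3})^3\le E\rho^2$, with equality only when $\rho$ takes a single nonzero value. In that case, which includes deterministic options, Theorem 3 shows that decay $c^2$ already attains the optimal threshold. In every other case tempering strictly enlarges the range.

Above the threshold, consider any stationary emphasis computed from the action history alone. Its distribution is the same in all the environments of Theorem 3. If it is safe in all of them, its variance must therefore be infinite.

The case $m=\infty$ shows the limits of clipping. If $c^2E\rho^2<1$, then Cauchy–Schwarz and the stationarity of $d$ give $\|Pf\|_d^2\le c^2E\rho^2\,\|f\|_d^2$, so $F_t=1$ is safe. If $c^2E\rho^2>1$, then Theorem 3 defeats every stationary emphasis that is bounded by a fixed multiple of its mean. Apart from the boundary, uniformly bounded weights guarantee stability only where no emphasis was needed.

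## 8 Intra-Option Value Learning

We now consider learning the optimal option values $Q^*_{\mathcal O}$ for a finite set of options, with $\gamma<1$. Every option satisfies the assumptions of Section 2. The set $\mathcal O_s$ of options available in $s$ is nonempty and has at most $M$ elements. We say that the *termination rate* is at most $h\in(0,1]$ if

$$\sum_{a,x}\pi_o(s,a)\,p^a_{sx}\,\beta_o(x)\le h\quad\text{for all }s\text{ and all }o\in\mathcal O_s.$$

Let $Q_\theta(s,o)=\theta^\top\phi(s,o)$, so that different options may share parameters. The value of arriving in $x$ while executing $o$ is

$$U_\theta(x,o)=(1-\beta_o(x))Q_\theta(x,o)+\beta_o(x)\max_{o'\in\mathcal O_x}Q_\theta(x,o').$$

Reweighted intra-option Q-learning is

$$\theta_{t+1}=\theta_t+\alpha_t\sum_{o\in\mathcal O_{s_t}}F_t(o)\rho_t(o)\big[r_{t+1}+\gamma U_{\theta_t}(s_{t+1},o)-Q_{\theta_t}(s_t,o)\big]\phi(s_t,o).\tag{9}$$

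Let $T$ be the intra-option Bellman operator, whose fixed point is $Q^*_{\mathcal O}$. Under a weighting $w$ of the state–option pairs, the expected update is $\Phi^\top W(T\Phi\theta-\Phi\theta)$.

When an option terminates, the maximum may be attained by any available option, so emphasis must be passed to all of them. We limit the resulting growth by tilting the termination event. Put $\Lambda=1+h(\sqrt M-1)$ and $F_0(o)=1$. For $o\in\mathcal O_{s_{t+1}}$, let

$$F_{t+1}(o)=1+\gamma^2\Lambda\sum_{o'\in\mathcal O_{s_t}}\Big[(1-\beta_{o'}(s_{t+1}))\,\delta_{oo'}+\frac{\beta_{o'}(s_{t+1})}{\sqrt M}\Big]\rho_t(o')F_t(o').\tag{10}$$

**Theorem 4 (Threshold for intra-option Q-learning)**

*(a) Suppose that the termination rate is at most $h$ and that $\gamma\Lambda<1$. For every $\Phi$, the iterates of (9) and (10) converge w.p.1 to a point $\theta^*$ satisfying*

$$\frac1M\sum_sd(s)\sum_{o\in\mathcal O_s}\big(Q_{\theta^*}(s,o)-Q^*_{\mathcal O}(s,o)\big)^2\le\frac{\min_\theta\|Q_\theta-Q^*_{\mathcal O}\|_\infty^2}{1-\gamma^2\Lambda^2}.$$

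*(b) Suppose that $\gamma\Lambda>1$. There is an environment with $M$ deterministic options per state and termination rate $h$ such that, for every fixed positive weighting, some single nonnegative feature makes the expected update diverge.*

**Proof:** (a) Summed over $o$, the bracket in (10) is at most $1+\beta_{o'}(s_{t+1})(\sqrt M-1)$. After multiplication by $\rho_t(o')$, its conditional expectation is at most $\Lambda$. The linear part of (10) therefore multiplies the expected total emphasis by at most $\gamma^2\Lambda^2<1$.

As in Theorem 2, iterating into the past gives a stationary solution $\bar F$, with $\bar F_t-F_t\to0$ w.p.1. Its weighting $w$ has total mass at most $M/(1-\gamma^2\Lambda^2)$ and satisfies

$$w(x,o)=d(x)+\gamma^2\Lambda\sum_{s,o'}w(s,o')\sum_a\pi_{o'}(s,a)\,p^a_{sx}\Big[(1-\beta_{o'}(x))\,\delta_{oo'}+\frac{\beta_{o'}(x)}{\sqrt M}\Big].\tag{11}$$

Let $\Delta=Q-Q'$, and let $D(x)\ge0$ be given by $D(x)^2=\sum_{o\in\mathcal O_x}\Delta(x,o)^2$. The maxima of $Q(x,\cdot)$ and $Q'(x,\cdot)$ differ by at most $D(x)$. Take expectations over the state $x$ that follows $s$ under $o'$, and write $\beta=\beta_{o'}(x)$. By Cauchy–Schwarz,

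$$\begin{aligned}(TQ-TQ')(s,o')^2&\le\gamma^2\Big(E\big\{(1-\beta)|\Delta(x,o')|+\beta D(x)\big\}\Big)^2\\&\le\gamma^2\,E\big\{1-\beta+\beta\sqrt M\big\}\;E\Big\{(1-\beta)\Delta(x,o')^2+\frac{\beta}{\sqrt M}D(x)^2\Big\}.\end{aligned}$$

The first expectation in the last line is at most $\Lambda$. Multiplying by $w(s,o')$, summing, and using (11) gives (2), with $d(s,o)=d(s)$.

The function $U_\theta$ is Lipschitz in $\theta$, so Lemmas 1 and 2 give convergence as in Theorem 2. The error bound follows from Lemma 1 and the bound on the mass of $w$.

(b) Let $\Gamma=\gamma h/(1-\gamma(1-h))$, which lies in $(0,1)$. The condition $\gamma\Lambda>1$ is equivalent to $\Gamma^2M>1$. Choose $n$ with $(\Gamma^2M)^n>4$.

A state consists of a layer number modulo $n+1$ and a word of length $n$ over $M$ actions. With probability $1-h$, action $a$ leaves the state unchanged. Otherwise it advances the layer, deletes the first letter of the word and appends $a$. All rewards are zero. For each state $s$ and action $a$ there is an option with input set $\{s\}$ that repeats $a$ until the state changes. A state–option pair is thus a layer number together with a word of length $n+1$.

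Given $w$, let $X_0$ consist of one pair of least weight. For $1\le j\le n$, let $X_j$ consist of the pairs whose option terminates in the state of some pair in $X_{j-1}$. The words in $X_j$ have $j$ free initial letters, so $|X_j|=M^j$. These sets lie in different layers and are therefore disjoint. Their total weights $W_j$ satisfy $W_n\ge M^nW_0$.

Consider the matrix on $\{0,\dots,n\}$ with entries $P(j,j-1)=\Gamma$ and zeros elsewhere, together with the weighting $(W_j)$. For the indicator of $0$, the conclusion of Corollary 1 would be $\Gamma^{2n}W_n\le4W_0$, which is false. Hence there are $f_0,\dots,f_n\ge0$ such that, with $f_{-1}=0$,

$$\xi=\sum_{j=0}^nW_jf_j(\Gamma f_{j-1}-f_j)>0.$$

Let the feature equal $f_j$ on $X_j$ and zero elsewhere. In the state where an option of $X_j$ terminates, the largest feature is at least $f_{j-1}$. For $\theta>0$ the expected update is therefore at least

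$$\theta\sum_jW_jf_j\big[\gamma(1-h)f_j+\gamma hf_{j-1}-f_j\big]=(1-\gamma(1-h))\,\xi\,\theta,$$

and $\theta$ grows exponentially. ⋄

For primitive actions $h=1$, and the threshold is $\gamma=1/\sqrt M$. Under uniform behavior, the sufficiency of that condition follows from known results on linear Q-learning (Melo, Meyn and Ribeiro, 2008; Chen et al., 2022). Part (b) shows that no fixed positive weighting improves it in the worst case.

Part (a) shows that temporal abstraction does improve it. With two options per state and $\gamma=0.9$, a termination rate of at most $1/4$ gives convergence for all features. With two primitive actions, the same guarantee fails once $\gamma$ exceeds $1/\sqrt2$.

## 8 Closing

With a lookup table, the proportions in which an option's fragments are experienced do not affect stability. With arbitrary linear features, they must be within a factor of two of a tilted occupancy. Tilting the actions gives the best worst-case threshold for model learning with bounded variance. Tilting the termination event gives the best worst-case threshold for the convergence of intra-option Q-learning.

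We have not decided the boundary cases $\kappa=1$ and $\gamma\Lambda=1$, and for value learning we have bounded only the mean of the emphasis. The negative results concern the expected update under weightings that do not change with $\theta$. They do not cover behavior that follows the current estimates, or gradient methods that change the direction of the update (Sutton et al., 2009).
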